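# The Price of Actuator Crashes in Multi-Agent Control of Unstable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how robust a regret minimizing team of controllers can be when its members crash. The plant is linear, known and fully observed, with state dimension $d$ and actuators of norm at most one. At most $f$ agents crash, each crash is revealed after one step, and the survivors can strongly stabilize the plant. For constant stability parameters, we show that the worst-case additive price of crashes is $\exp(\Theta(\sqrt{f\min\{f,d\}}))$, up to polynomial factors. The lower bound holds in expectation even for centralized, randomized controllers. The upper bound is a reduction to crash-free control. Mild instability is almost as costly: if $\|A\|$ is any fixed constant above one and $d$ is at least a large multiple of $\log f$, the lower bound loses only a factor $\sqrt{\log(2+f/d)}$ in the exponent. For a fixed system matrix the price is polynomial in $f$, and we bound its degree in terms of the Mahler measure.

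## 1 Introduction

Fault tolerance is a principal reason to divide a control task among many agents. When one actuator of an overactuated system stops working, the others should be able to take over.

Ghai, Madhushani, Leonard and Hazan (2022) studied this through regret minimization. They reduce multi-agent control to single-agent online learning, and observe that working agents retain a regret guarantee when others fail. Their applications concern stable plants, and they handle an unstable plant by first closing the loop with a shared stabilizing controller. They leave the extent of the resulting robustness as an open direction.

The difficulty is that the stabilizing controller is executed by the same agents that may fail. The team can recompute it after every crash, but the command already issued to a crashed agent is lost. Correcting that error takes a new command, which is exposed to the next crash. We determine how far these errors can compound in the worst case.

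### 1.1 Our results and techniques

Consider a known, fully observed linear plant with system matrix $A\in\mathbb R^{d\times d}$. Each agent has an input matrix of norm at most one, and at most $f$ agents crash. Regret is total rather than averaged. We prove the following.

1. **Lower bound (Theorem 3.4).** For all $d$ and all large $f$, some plant with at most $2f$ agents and $\|A\|\le\sqrt f$ forces expected regret $\exp(\Omega(\sqrt{f\min\{f,d\}}))$ on every controller. A single unit disturbance suffices, and a linear policy using only the survivors pays at most $2$.

2. **Mild instability suffices (Theorem 3.5).** Fix any $a>1$. For large $f$ and $d\ge C_a\log f$, some plant with $\|A\|=a$ forces expected regret
$$\exp\Big(\Omega_a\Big(\min\Big\{f,\sqrt{fd/\log(2+f/d)}\Big\}\Big)\Big).$$
With exponentially many agents, this is doubly exponential in $d$.

3. **Matching upper bound (Theorem 4.4).** Suppose the survivors are $(\kappa,\gamma)$-strongly stabilizable, the disturbances are bounded, and the costs are convex with quadratic growth. Then a deterministic meta-algorithm has regret
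$$\tilde O\Big(\sqrt T+\exp\big(O_{\kappa,\gamma}(\sqrt{f\min\{f,d\}})\big)\Big).$$

4. **Fixed system matrix (Theorems 3.6 and 4.6).** Let $M$ be the Mahler measure of the minimal polynomial of $A$. Under the same assumptions the additive price is polynomial in $f$, of degree $O(dM)$. If $M\ge24$, some actuator layouts force degree at least $M/(30d)$.

Here $\tilde O$ hides factors polynomial in the system parameters and $\log T$. In particular, no algorithm extends the usual $\tilde O(\sqrt T)$ guarantee to unstable plants with crashes. Sharing observations or policies does not help, since the lower bounds allow a central planner.

The lower bounds turn a limited supply of crashes into many rounds of multiplicative input noise. For small $\|A\|$ we magnify this noise with nearly parallel actuators, and use a long cycle in the dynamics to stop the controller from avoiding them.

The upper bound rests on a charging argument. The energy of the commands lost in a crash is at most the increase that the crash causes in the optimal linear-quadratic value. These increases telescope.

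### 1.2 Paper structure

Section 2 sets up the crash model. Section 3 constructs the hard plants. Section 4 gives the meta-algorithm and its analysis. Two arguments concerning a fixed system matrix are in the Appendix.

### 1.3 Related work

**Online and multi-agent control.** Agarwal et al. (2019) obtain $\tilde O(\sqrt T)$ regret under adversarial disturbances. Ghai et al. (2022) treat cooperating agents, and Barakat et al. (2025) treat strategic ones. For linear plants, these works assume stability or a stabilizing baseline that remains in force. The failure guarantee of Ghai et al. freezes the realized controls of the failed agents in the comparator. We instead treat the crash schedule as part of the environment, and our lower bounds apply to the total cost itself.

**Unknown and time-varying plants.** The closest upper bound we know is that of Yu, Gupta and Wierman (2023), for unknown time-varying plants. Their state bound is exponential in the total variation of the system matrices, and $f$ crashes can make this variation as large as $f$. Our exponent grows as $\sqrt f$ once $f\ge d$. Chen and Hazan (2021) and Tsiamis et al. (2022) prove exponential lower bounds caused by having to learn the plant. Minasyan et al. (2021) prove linear regret when the input matrix fluctuates indefinitely. In our model the plant is known, and each actuator changes at most once.

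**Fault-tolerant control.** Reliable regulators (Veillette, 1995) tolerate outages within a prescribed set of actuators. Adaptive compensation (Tao et al., 2001) gives boundedness and asymptotic tracking after unknown failures. Bouvier and Ornik (2023) quantify what a system can do after losing authority over some actuators. We study the transient caused by a sequence of failures.

**Multiplicative noise.** Lemma 3.2 is a form of the uncertainty threshold principle of Athans, Ku and Gershwin (1977). The role of the Mahler measure in such thresholds is well known (Elia, 2005), as are the Gramian identity and the reflection of unstable roots used in the Appendix. Ran-Milo, Assos and Hazan (2026) show that many unstable modes per input force an exponentially large input range, an effect related to the one our cycle uses. Our contribution concerns a finite budget of permanent failures.

## 2 Problem Setting

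### 2.1 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\|x\|_P^2=x^\top Px$. For a joint control $u=(u^1,\dots,u^k)$ and $S\subseteq[k]$, the vector $u_S$ is $u$ with the blocks outside $S$ set to zero.

We write $M(A)=\prod_\lambda\max\{1,|\lambda|\}$, where $\lambda$ ranges over the roots of the minimal polynomial of $A$, with multiplicity.

The notation $\tilde O$ hides a universal polynomial in $k$, $f$, $d$, the input dimension, $\kappa$, $1/\gamma$ and $\log T$.

### 2.2 Multi-Agent Control with Crashes

Agent $i$ has an input matrix $B_i$ with $\|B_i\|\le1$, and $B=[B_1,\dots,B_k]$. Hence $\|Bu_S\|\le\sqrt{|S|}\,\|u_S\|$. For an integer $f\ge1$, a *crash schedule* is a chain of live sets
$$[k]=S_{-1}\supseteq S_0\supseteq\dots\supseteq S_{T-1}=S_*,\qquad k-|S_*|\le f .$$

The state starts at $x_0=0$. In round $t=0,\dots,T-1$, the agents see $x_t$ and $S_{t-1}$ and issue a joint command $v_t$. The applied control and next state are
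$$u_t=(v_t)_{S_t},\qquad x_{t+1}=Ax_t+Bu_t+w_t .$$
The team pays $c_t(x_t,u_t)$, and then $c_t$, $u_t$ and $S_t$ are revealed. Round $t$ is *quiet* if $S_t=S_{t-1}$, and is a *crash round* otherwise.

### 2.3 Assumptions

**Assumption 2.1.** The disturbances satisfy $\|w_t\|\le1$. The costs are convex and differentiable. For every $D\ge1$ and every pair $s=(x,u)$ with $\|s\|\le D$, we have $0\le c_t(s)\le D^2$ and $\|\nabla c_t(s)\|\le2D$.

We use strong stability in the sense of Cohen et al. (2018) and Agarwal et al. (2019).

**Definition 2.2.** For $\kappa\ge1$ and $0<\gamma\le1$, a gain $K$ is $(\kappa,\gamma)$-*strongly stable* if $A+BK=H\Lambda H^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|K\|,\|H\|,\|H^{-1}\|\le\kappa$. Let $\mathcal K(S)$ be the set of such gains whose rows outside $S$ vanish.

**Assumption 2.3.** The set $\mathcal K(S_*)$ is nonempty.

The agents know $A,B,f,\kappa,\gamma$ and $T$, but not $S_*$. Assumption 2.3 implies $\|A\|\le\kappa^2+\kappa\sqrt k$.

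### 2.4 Policy Class

A comparator policy $\pi$ selects, in hindsight, a gain $K_S\in\mathcal K(S)$ for each live set in the schedule. It plays $u^\pi_t=K_{S_t}x^\pi_t$. The regret is
$$\mathcal R_T=\sum_t c_t(x_t,u_t)-\inf_\pi\sum_t c_t(x^\pi_t,u^\pi_t).$$
Our upper bounds hold against this whole class. Our lower bounds use a single gain from $\mathcal K(S_*)$.

## 3 Lower Bounds from Cascading Crashes

In this section a controller may be centralized, randomized and nonlinear, and it may know the distribution of the instance. The cost is always $\|x\|^2+\|u\|^2$, the disturbance $w_0$ is a unit vector, and $w_t=0$ for $t\ge1$.

**Definition 3.1.** A plant is $(f,R)$-*hard* if some distribution over $w_0$ and schedules with at most $f$ crashes, drawn in advance, has two properties.

1. There is always a gain $K$ supported on $S_*$ with $\|K\|\le1$ and $A+BK=0$.
2. Every controller has expected total cost at least $R$ whenever $T\ge f+2$.

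The first property gives Assumption 2.3 with $\kappa=\gamma=1$. The gain $K$ pays at most $2$, so the expected regret is at least $R-2$. For a deterministic controller, some fixed instance attains this bound.

The comparator plays $Kx_t=Kw_{t-1}$. It is therefore also a disturbance-action policy, of the decoupled kind used by Ghai et al. (2022).

### 3.1 Crashes as multiplicative noise

A *group* is a set of scalar-input agents with the same input column. An *attack of size $r$* on a group tosses a fair coin. On tails nothing happens, and on heads a uniformly random set of $r$ live members crashes. If the group has $n$ live members and $n/(2m)\le r\le n$, we call this an *$m$-attack*.

**Lemma 3.2.** Let $A_0\in\mathbb R^{L\times L}$, and let the groups have nonzero columns $b_g\in\mathbb R^L$. Suppose that $X\succ0$, $\rho>0$ and an integer $m\ge1$ satisfy
$$\rho\Big(X+16m^2\sum_g\frac{b_gb_g^\top}{b_g^\top X^{-1}b_g}\Big)\preceq A_0XA_0^\top. \tag{1}$$
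Fix $y\in\mathbb R^L$ and any commands, and apply independent $m$-attacks to all groups. Let $U_g$ be the sum of the controls applied by group $g$, and let $y'=A_0y+\sum_gU_gb_g$. Then
$$\mathbb E\|y'\|_{X^{-1}}^2\ge\rho\,\|y\|_{X^{-1}}^2 .$$

*Proof.* Let $V_g$ be the sum of the commands to the live members of group $g$, and let $\phi=r/n$ for that group. Given the coin, the mean of $U_g$ is $V_g$ or $(1-\phi)V_g$. So its overall mean is $\bar U_g=(1-\phi/2)V_g$, and
$$\operatorname{Var}U_g\ge\frac{\phi^2V_g^2}{4}\ge\frac{\bar U_g^2}{16m^2}.$$
Put $\bar y=\mathbb Ey'$ and $\omega_g=16m^2/(b_g^\top X^{-1}b_g)$. By independence,
$$Q:=\mathbb E\|y'\|^2_{X^{-1}}\ge\|\bar y\|^2_{X^{-1}}+\sum_g\bar U_g^2/\omega_g .$$
Since $A_0y=\bar y-\sum_g\bar U_gb_g$, Cauchy–Schwarz and (1) give, for every $\eta$,
$$\langle\eta,A_0y\rangle^2\le Q\Big(\eta^\top X\eta+\sum_g\omega_g\langle\eta,b_g\rangle^2\Big)\le\frac Q\rho\,\eta^\top A_0XA_0^\top\eta .$$
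By (1), $A_0$ is invertible. Taking $\eta=A_0^{-\top}X^{-1}y$ proves the claim. ∎

A group of $2mr$ agents can absorb $m$ attacks of size $r$ and keep half of its members. To prolong the growth, we pass the state through several copies of the system.

**Lemma 3.3.** Assume (1) and $\|b_g\|\le1$. Assume that $X\succeq I$, with $Xe=e$ for some unit vector $e$. Let $r_g$ be positive integers with
$$\sum_g m\,r_g\,b_gb_g^\top\succeq A_0A_0^\top, \tag{2}$$
and put $f_0=m\sum_gr_g$. For any integers $N\ge1$, $d\ge NL$ and $f\ge Nf_0$, there is an $(f,\rho^{mN})$-hard plant of dimension $d$, with $\|A\|=\|A_0\|$ and at most $2f$ agents.

*Proof.* We may take $d=NL$, since extra coordinates can be given zero dynamics. Write $x=(x^{(c)})_{c\in\mathbb Z_N}$ and set $(Ax)^{(c+1)}=A_0x^{(c)}$. For each $g$, copy $c$ has its own group of $2mr_g$ agents, acting on $x^{(c)}$ through $b_g$.

Let $w_0=\pm e$ in copy $1$, with a uniformly random sign. In rounds $t=1,\dots,mN$, attack each group $g$ of copy $t+1\bmod N$ with size $r_g$, using fresh randomness. These are $m$-attacks. Each group is attacked $m$ times, so it keeps at least $mr_g$ members, and at most $Nf_0$ agents crash.

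Let $B_*$ be $B$ with the crashed columns set to zero. By (2), $B_*B_*^\top\succeq AA^\top\succ0$. The gain $K=-B_*^\top(B_*B_*^\top)^{-1}A$ is supported on $S_*$ and satisfies $A+BK=0$. Also $K^\top K=A^\top(B_*B_*^\top)^{-1}A\preceq I$.

Now follow $y_t=x_t^{(t\bmod N)}$. The random sign gives $\mathbb E\|y_1\|_{X^{-1}}^2\ge1$. Conditionally on the past and on the command $v_t$, Lemma 3.2 applies to the step from $y_t$ to $y_{t+1}$. Therefore
$$\mathbb E\|x_{mN+1}\|^2\ge\mathbb E\|y_{mN+1}\|^2_{X^{-1}}\ge\rho^{mN}.$$
This round lies within the horizon because $mN\le f$. ∎

### 3.2 The worst-case price

**Theorem 3.4.** There is an absolute constant $c>0$ with the following property. For all $d\ge1$ and $f\ge25$, some plant of dimension $d$, with $\|A\|\le\sqrt f$ and at most $2f$ agents, is $(f,R)$-hard with
$$R=\exp\big(c\sqrt{f\min\{f,d\}}\big).$$

*Proof.* Set $N=\min\{d,\lfloor f/25\rfloor\}$ and $m=\lfloor\sqrt{f/(25N)}\rfloor\ge1$. Use a scalar block with one group:
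$$A_0=5m,\qquad b=X=1,\qquad r=25m,\qquad\rho=4/3 .$$
Condition (1) reads $\frac43(1+16m^2)\le25m^2$, which holds. Condition (2) holds with equality, and $Nf_0=25m^2N\le f$. Now apply Lemma 3.3, noting that $mN\ge\sqrt{fN}/10$ and $N\ge\min\{f,d\}/50$. ∎

### 3.3 Mildly unstable plants

In Theorem 3.4, a large pole makes the loss of a $1/m$ fraction of a group significant. We now obtain the same sensitivity with $\|A\|$ close to one.

The idea is to use two groups with columns proportional to $e_0+\theta e_j$ and $e_0-\theta e_j$. To move the state by one unit along $e_j$, they must push against each other with effort of order $1/\theta$. Losing a $\theta$ fraction of either group then causes an error of order one along $e_0$.

On its own this is not enough. If an error along $e_0$ later reaches $e_j$, the controller can also steer $e_j$ through $e_0$, without opposing efforts. We therefore place the coordinates on a long expanding cycle. An error that has left $e_0$ returns only after a full turn, when it is too large to cancel accurately.

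**Theorem 3.5.** For every $a>1$ there are $c_a,C_a>0$ with the following property. For all $f\ge C_a$ and $d\ge C_a\ln f$, some plant of dimension $d$, with $\|A\|=a$ and at most $2f$ agents, is $(f,R)$-hard with
$$R=\exp\Big(c_a\min\Big\{f,\sqrt{\frac{fd}{\ln(2+f/d)}}\Big\}\Big).$$

*Proof.* Implicit constants depend only on $a$. Fix an integer $m\ge1$, and let $L\ge2$ be the least integer with $a^L\ge32m^2L$. Then $L=O(\ln 2m)$. On $\mathbb R^L$, with basis $e_0,\dots,e_{L-1}$, define
$$A_0e_j=a\,e_{j+1\bmod L},\qquad X=\operatorname{diag}(1,a,\dots,a^{L-1}),\qquad\rho=\sqrt a .$$
For each $j=1,\dots,L-1$, create two groups with
$$b_{j,\pm}=\frac{e_0\pm\theta_je_j}{\sqrt2},\qquad\theta_j^2=\min\Big\{1,\frac{(\rho-1)a^j}{32m^2}\Big\},\qquad r_{j,\pm}=\Big\lceil\frac{a^2}{m\theta_j^2}\Big\rceil .$$
We have $\|b_{j,\pm}\|\le1$, $X\succeq I$ and $Xe_0=e_0$. Moreover,
$$b_{j,+}b_{j,+}^\top+b_{j,-}b_{j,-}^\top=e_0e_0^\top+\theta_j^2e_je_j^\top. \tag{3}$$

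*Condition (1).* The matrix $A_0XA_0^\top$ is diagonal. Its entry at $0$ is $a^{L+1}$, and its entry at $j\ge1$ is $a^{j+1}$. Every column satisfies $b^\top X^{-1}b\ge1/2$. By (3), the left side of (1) is thus dominated by a diagonal matrix with entries
$$\rho\big(1+32m^2(L-1)\big)\le a^{L+1}\quad\text{at }0,$$
$$\rho\big(a^j+32m^2\theta_j^2\big)\le\rho^2a^j=a^{j+1}\quad\text{at }j\ge1 .$$

*Condition (2).* We have $mr_{j,\pm}\ge mr_{j,\pm}\theta_j^2\ge a^2$. By (3), the left side of (2) dominates $a^2I=A_0A_0^\top$.

*Number of crashes.* Using $\theta_j^{-2}\le1+32m^2/((\rho-1)a^j)$,
$$f_0\le\sum_{j=1}^{L-1}\Big(2m+\frac{2a^2}{\theta_j^2}\Big)\le(2m+2a^2)L+\frac{64a^2m^2}{(\rho-1)(a-1)}=O(m^2).$$

*Parameters.* Put
$$\ell=\ln(2+f/d),\qquad m=\big\lceil\sqrt{\ell f/d}\,\big\rceil,\qquad N=\big\lfloor\min\{d/L,\ f/f_0\}\big\rfloor .$$
Then $L=O(\ell)$, and $\ln 2\le\ell\le2\ln f$.

If $\ell f\ge d$, then $f_0=O(\ell f/d)$, so both terms in the minimum are $\Omega(d/\ell)$. For large $C_a$ this gives $N=\Omega(d/\ell)$, and so $mN=\Omega(\sqrt{fd/\ell})$.

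If $\ell f<d$, then $m=1$, both $L$ and $f_0$ are constants, and $d>f\ln2$. For large $C_a$ this gives $N=\Omega(f)$.

Lemma 3.3 completes the proof in both cases. ∎

For large $d$, the choice $f=\lfloor e^{d/C_a}\rfloor$ gives expected regret $\exp(\exp(\Omega_a(d)))$. This occurs with $\|A\|=1.01$, for example, although the survivors can reset any state in one step with a gain of norm at most one.

### 3.4 A fixed system matrix

The matrices above depend on $f$. For a fixed matrix we have the following bound, proved in Appendix A.1.

**Theorem 3.6.** Let $A\in\mathbb R^{d\times d}$ have $M=M(A)\ge24$. There are $\kappa,\gamma$, depending only on $A$, such that the following holds for all sufficiently large $f$ and all $T\ge f+2$. For some layout of at most $f+d$ agents, and some distribution over instances satisfying Assumptions 2.1 and 2.3, every controller has
$$\mathbb E\,\mathcal R_T\ge f^{M/(30d)}.$$

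## 4 A Crash-Tolerant Meta-Algorithm and its Analysis

We now convert a crash-free controller into a crash-tolerant one. Assumptions 2.1 and 2.3 hold throughout this section.

### 4.1 Assumptions and definitions

Fix a weight $\varepsilon\in(0,1]$. For $S\supseteq S_*$, let $\|z\|^2_{P_S}$ be the least value of $\sum_{n\ge0}(\varepsilon\|z_n\|^2+\|u_n\|^2)$ over noiseless trajectories from $z_0=z$ with controls supported on $S$. This is a standard linear-quadratic regulator. Its optimal gain $G_S$ attains the minimum in
$$\|z\|_{P_S}^2=\varepsilon\|z\|^2+\min_{v=v_S}\big\{\|v\|^2+\|Az+Bv\|^2_{P_S}\big\}. \tag{4}$$

Put $p=2\kappa^6/\gamma$. A gain in $\mathcal K(S_*)$ costs at most $\kappa^4(1+\kappa^2)\|z\|^2/\gamma$. Together with (4), this gives
$$\varepsilon I\preceq P_S\preceq pI,\qquad\|(A+BG_S)z\|_{P_S}\le\Big(1-\frac{\varepsilon}{2p}\Big)\|z\|_{P_S},\qquad\|(z,G_Sz)\|\le\frac{\|z\|_{P_S}}{\sqrt\varepsilon}. \tag{5}$$
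Removing agents restricts the minimization, so $S'\subseteq S$ implies $P_S\preceq P_{S'}$.

The reduction takes as input any crash-free controller with the two guarantees below.

**Fact 4.1** (Agarwal et al., 2019, Theorem 5.1 and the state bounds in its proof). Consider a crash-free plant with agent set $S$, started at zero, under Assumption 2.1. Given a $(\kappa,\gamma)$-strongly stable gain, there is a deterministic controller $\mathcal A_S$ with the following properties over $T$ rounds.

1. Its state-control pairs have norm at most $D=\tilde O(1)$.
2. Its regret against all $(\kappa,\gamma)$-strongly stable gains is $\tilde O(\sqrt T)$.

The regret bound also holds on every prefix, since later costs may be set to zero.

The required gain can be computed. For weight one, $G_S$ is $(\sqrt p,1/(2p))$-strongly stable by (5), with $H=P_S^{-1/2}$. We apply Fact 4.1 with these parameters, whose comparator class contains $\mathcal K(S)$.

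### 4.2 The meta-algorithm

The algorithm splits the state into two parts. A *residual* $z_t$ holds what past crashes left behind, and is handled by the regulator. The rest is handled by the crash-free controller. All quantities are common information, so each agent can compute the command and play its own block.

**Algorithm 1: Crash-Tolerant Multi-Agent Control**

1. **Input:** a weight $\varepsilon$ and the controllers $\mathcal A_S$. Set $z_0=0$ and start $\mathcal A_{[k]}$.
2. **For** $t=0,\dots,T-1$, with $S=S_{t-1}$:
   - Give the state $\tilde x_t=x_t-z_t$ to $\mathcal A_S$ and receive $\tilde u_t$.
   - Issue $v_t=\tilde u_t+G_Sz_t$. Observe $c_t$, $S_t$ and $x_{t+1}$.
   - If $S_t=S$, pass $c_t$ to $\mathcal A_S$ and set $z_{t+1}=(A+BG_S)z_t$.
   - Otherwise, set $z_{t+1}=x_{t+1}$ and start a fresh copy of $\mathcal A_{S_t}$.

Write $|z|_t=\|z\|_{P_{S_{t-1}}}$ and $\Phi_tz=Az+B(G_{S_{t-1}}z)_{S_t}$. Define the amplification of a crash round, and the total amplification, by
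$$g_t=\max\Big\{1,\ \sup_{z\ne0}\frac{|\Phi_tz|_{t+1}}{|z|_t}\Big\},\qquad\Gamma=\prod_{\text{crash rounds }t}g_t .$$

**Theorem 4.2.** On every instance, Algorithm 1 has $\mathcal R_T\le\tilde O(\sqrt T+\Gamma^2/\varepsilon^2)$.

*Proof.* The quiet rounds form at most $f+1$ maximal runs. Each run starts with $\tilde x=0$, and within it $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t+w_t$. Hence $\tilde s_t=(\tilde x_t,\tilde u_t)$ is a trajectory of the crash-free controller. So $\|\tilde s_t\|\le D$ in every round, including crash rounds.

*Size of the residual.* We have $z_{t+1}=\Phi_tz_t+\xi_t$. In quiet rounds $\xi_t=0$. In crash rounds $\xi_t=A\tilde x_t+B(\tilde u_t)_{S_t}+w_t$, which has norm $\tilde O(1)$. Quiet rounds contract by (5), so for all $t$,
$$|z_t|_t\le Z:=\Gamma\sqrt p\sum_\tau\|\xi_\tau\|=\tilde O(\Gamma).$$

Fix a comparator $\pi$. Let $s_t$ and $s_t^\pi$ be the state-control pairs of the algorithm and of $\pi$. During a run, $\pi$ uses one gain. Let $s_t^\circ$ be the trajectory of that gain started from zero at the beginning of the run. Its norm is at most $2\kappa^3/\gamma$, and we enlarge $D$ to exceed this. Since costs are nonnegative, the regret against $\pi$ is at most
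$$\underbrace{\sum_{\rm crash}c_t(s_t)}_{\text{crash cost}}+\underbrace{\sum_{\rm quiet}\big(c_t(s_t)-c_t(\tilde s_t)\big)}_{\text{residual cost}}+\underbrace{\sum_{\rm quiet}\big(c_t(\tilde s_t)-c_t(s^\circ_t)\big)}_{\text{crash-free regret}}+\underbrace{\sum_{\rm quiet}\big(c_t(s^\circ_t)-c_t(s^\pi_t)\big)}_{\text{comparator restart error}} .$$

*Crash cost.* By (5), each crash round costs at most $(D+Z/\sqrt\varepsilon)^2$.

*Residual cost.* After $n$ rounds of a run, (5) gives
$$\|s_t-\tilde s_t\|=\|(z_t,G_Sz_t)\|\le\Big(1-\frac\varepsilon{2p}\Big)^n\frac Z{\sqrt\varepsilon}.$$
By the gradient bound, each run contributes at most
$$2\Big(D+\frac Z{\sqrt\varepsilon}\Big)\frac Z{\sqrt\varepsilon}\cdot\frac{2p}\varepsilon=\tilde O(\Gamma^2/\varepsilon^2).$$

*Crash-free regret.* By Fact 4.1, each run contributes $\tilde O(\sqrt T)$.

*Restart error.* While $\pi$ uses one gain, a state of norm $r$ grows to at most $\kappa^2r+\kappa^2/\gamma\le p(r+1)-1$. Hence $\|x_t^\pi\|\le p^{f+1}$ always. After $n$ rounds of a run, it follows that $\|s_t^\pi-s_t^\circ\|\le p^{f+2}e^{-\gamma n}$. This is at most $1/T$ once
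$$n\ge\frac{(f+2)\ln p+\ln T}{\gamma}=\tilde O(1).$$
Each earlier round contributes at most $D^2$, because $c_t(s_t^\pi)\ge0$. Each later round contributes at most $2(D+1)/T$.

Adding the four bounds proves the theorem. ∎

If the zero gain is strongly stable, we may replace $G_S$ by zero in Algorithm 1. Then $z_{t+1}=Az_t+\xi_t$ and $\sum_t\|z_t\|=\tilde O(1)$, so the same proof gives regret $\tilde O(\sqrt T)$. Strongly stable plants therefore pay only a polynomial price.

### 4.3 Bounding the amplification

Consider a crash round in which the live set drops from $S$ to $S'=S\setminus F$. Write $P=P_S$ and $P'=P_{S'}$. Let $\delta\ge0$ be the least number with $P'\preceq(1+\delta)P$, and let $\beta=\sup_{\|v\|\le1}\|Bv_F\|_P$.

**Lemma 4.3.** For every $z$,
$$\|(G_Sz)_F\|^2\le z^\top(P'-P)z .$$
Consequently, the amplification of the round satisfies $g\le\sqrt{1+\delta}\,(1+\beta\sqrt\delta)$.

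*Proof.* On controls supported on $S$, let $q(v)=\varepsilon\|z\|^2+\|v\|^2+\|Az+Bv\|_P^2$. This quadratic is minimized at $u=G_Sz$, and its Hessian is at least $2I$. Hence
$$q(v)\ge\|z\|_P^2+\|v-u\|^2 .$$
Take $v=G_{S'}z$, which vanishes on $F$. By (4) and $P'\succeq P$,
$$\|z\|_{P'}^2\ge q(v)\ge\|z\|_P^2+\|u_F\|^2 .$$
This is the first claim, and it gives $\|u_F\|\le\sqrt\delta\,\|z\|_P$.

Now $\Phi z=(A+BG_S)z-Bu_F$, so (5) gives $\|\Phi z\|_P\le(1+\beta\sqrt\delta)\|z\|_P$. Passing to the $P'$ norm costs a factor of at most $\sqrt{1+\delta}$. ∎

**Theorem 4.4.** With $\varepsilon=1$ and $p=2\kappa^6/\gamma$, Algorithm 1 satisfies
$$\mathcal R_T\le\tilde O\Big(\sqrt T+\exp\big(4p\sqrt{f\min\{f,d\}}\big)\Big).$$

*Proof.* We have $\beta\le\sqrt{p|F|}$ and $\sqrt{1+\delta}\le e^{\sqrt\delta}$. Lemma 4.3 thus gives $\ln g\le2\sqrt{p|F|\delta}$.

Since $I\preceq P\preceq P'\preceq pI$, we have $\delta\le\min\{p,\operatorname{tr}(P'-P)\}$. There are at most $f$ crash rounds, and the traces telescope. Hence $\sum_t\delta_t\le p\min\{f,d\}$. Also $\sum_t|F_t|\le f$. By Cauchy–Schwarz,
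$$\ln\Gamma\le2p\sqrt{f\min\{f,d\}} .$$
Now apply Theorem 4.2. ∎

For constant $\kappa$ and $\gamma$, this exponent matches Theorem 3.4 up to a constant factor.

### 4.4 Application to a fixed system matrix

When $A$ is fixed, a small state weight gives a better bound. We need the following lemma, proved in Appendix A.2.

**Lemma 4.5.** For every $A$ there are a constant $C_A\ge1$ and real numbers $(h_n)_{n\ge0}$ with $\sum_nh_n^2\le2M(A)^2$ such that the following holds. For every $b\in\mathbb R^d$, the trajectory $z_0=b$, $z_{n+1}=Az_n+h_nb$ satisfies $\sum_n\|z_n\|^2\le C_A\|b\|^2$.

**Theorem 4.6.** Let $M=M(A)$. With $\varepsilon=1/(C_Af)$, Algorithm 1 satisfies
$$\mathcal R_T\le\tilde O\big(\sqrt T+(p\,C_Af)^{12dM}\big).$$

*Proof.* Consider a crash round and put $\phi=|F|/f$. We claim that
$$g\le(1+\delta)^{5M}e^{\phi}. \tag{6}$$
If $\delta=0$ this follows from Lemma 4.3, so assume $\delta>0$.

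Let $\|v\|\le1$, $b=Bv_F$ and $V=\|b\|_P^2$. Consider two ways to steer the state $b$.

- The optimal plan for $S'$ costs at most $(1+\delta)V$.
- The plan $u_n=h_nv_F$ of Lemma 4.5 has control cost at most $2M^2$ and state cost at most $\varepsilon C_A|F|=\phi$.

Mix these plans with weights $1-\alpha$ and $\alpha$, where $0\le\alpha\le1$. The mixture is supported on $S$. The state cost is convex, and the two plans use disjoint sets of agents. Therefore
$$V\le(1-\alpha)(1+\delta)V+2\alpha^2M^2+\alpha\phi .$$
Choose $\alpha=\min\{1,2\delta\}$. In either case this yields $V\le8M^2\delta+2\phi$. Hence
$$\beta\sqrt\delta\le\sqrt{8M^2\delta^2+2\phi\delta}\le4M\delta+\phi .$$
By Bernoulli's inequality, $1+4M\delta+\phi\le(1+\delta)^{4M}e^\phi$. Lemma 4.3 now gives (6).

All eigenvalues of $P^{-1}P'$ are at least one, and the largest is $1+\delta$. So $1+\delta\le\det P'/\det P$. These ratios telescope, and by (5) their product is at most $(p/\varepsilon)^d$. The values of $\phi$ sum to at most one. Thus $\Gamma\le e\,(p/\varepsilon)^{5dM}$, and Theorem 4.2 finishes the proof. ∎

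## 5 Discussion and Conclusions

**Conclusions.** A team controlling a known, fully observed unstable plant keeps $\sqrt T$ regret under crashes, provided the survivors can strongly stabilize it. For constant stability parameters, the worst-case additive price is $\exp(\Theta(\sqrt{f\min\{f,d\}}))$, up to polynomial factors. A central planner also pays this price.

**Future directions.** Two gaps remain in the restricted regimes. For constant $\|A\|>1$, the exponents in Theorems 3.5 and 4.4 differ by a factor of order $\sqrt{\log(2+f/d)}$. For a fixed matrix, our bounds on the degree differ by a factor of order $d^2$. In addition, our lower bounds for randomized controllers are in expectation. They leave open whether randomization can make a large cost unlikely against an oblivious schedule.

## A Deferred Proofs

### A.1 Proof of Theorem 3.6

Let $\mu$ be the minimal polynomial of $A$, and put $\sigma=1+1/d$. Let $\mu_+$ be the real monic factor of $\mu$ that collects the roots of modulus greater than $\sigma$.

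The rational canonical form of $A$ has a cyclic summand with characteristic polynomial $\mu$. Splitting it along the coprime factors $\mu_+$ and $\mu/\mu_+$ gives an invariant decomposition $\mathbb R^d=E\oplus E'$. Here $A_0=A|_E$ is cyclic, with characteristic polynomial $\mu_+$. The matrix $\bar A=A_0/\sigma$ satisfies
$$|\det\bar A|=\prod_{\mu(\lambda)=0}\max\{1,|\lambda|/\sigma\}\ge M/\sigma^d\ge M/e .$$
In particular $E\ne\{0\}$.

Let $b\in E$ be a unit cyclic vector. In orthonormal coordinates on $E$, define
$$X=\sum_{j\ge1}\bar A^{-j}bb^\top(\bar A^{-j})^\top .$$
The series converges because all eigenvalues of $\bar A$ lie outside the closed unit disc. Also $X\succ0$, because $b$ is cyclic. We have $\bar AX\bar A^\top=X+bb^\top$, and taking determinants gives
$$b^\top X^{-1}b=(\det\bar A)^2-1 .$$
Let $m=\lfloor M/12\rfloor\ge2$. Since $M\ge24$,
$$16m^2\le M^2/9\le M^2/e^2-1\le b^\top X^{-1}b .$$
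So (1) holds for the single column $b$, with $\rho=\sigma^2$.

Use one group of $f$ agents with column $b$. Add one agent, which never crashes, for each vector of an orthonormal basis of $E'$. Let $w_0=\pm b$ with a uniformly random sign. Put
$$\tau=\Big\lfloor\frac m2\ln\frac f{2m}\Big\rfloor\le f .$$
In rounds $1,\dots,\tau$, attack the group with size $\lceil n/(2m)\rceil$, where $n$ is its number of live members.

While $n\ge2m$, an attack leaves at least $(1-1/m)n\ge e^{-2/m}n$ members. By induction, at least $2m$ members survive. One copy of $b$ together with the basis of $E'$ forms a controllable pair with $A$, and this pair does not depend on $f$. Hence Assumption 2.3 holds with constants depending only on $A$, and the comparator pays $O_A(1)$.

Let $y_t$ be the projection of $x_t$ onto $E$ along $E'$. For $t\ge1$ it obeys $y_{t+1}=A_0y_t+U_tb$, where $U_t$ is the total control applied by the group. The random sign and Lemma 3.2 give
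$$\mathbb E\|x_{\tau+1}\|^2=\Omega_A(\sigma^{2\tau})=\Omega_A\big(f^{\,m\ln\sigma}\big).$$
Finally, $m\ge M/18$ and $\ln\sigma\ge(\ln2)/d$, so $m\ln\sigma>M/(30d)$. For large $f$, this strict inequality absorbs the constants and the comparator's cost. ∎

### A.2 Proof of Lemma 4.5

Let $\mu$ be the minimal polynomial of $A$, and put $r=2^{-1/d}$. Form a real monic polynomial $\nu$ of the same degree by replacing each root $\lambda$ of $\mu$ with
$$\lambda\ \text{ if }|\lambda|<1,\qquad r\lambda\ \text{ if }|\lambda|=1,\qquad1/\bar\lambda\ \text{ if }|\lambda|>1 .$$
All roots of $\nu$ lie in the open unit disc.

Let $|\zeta|=1$. If $|\lambda|>1$, then $|\zeta-\lambda|=|\lambda|\,|\zeta-1/\bar\lambda|$. If $|\lambda|=1$, then $|\zeta-r\lambda|^2=(1-r)^2+r|\zeta-\lambda|^2$. Therefore
$$|\mu(\zeta)/\nu(\zeta)|^2\le r^{-d}M(A)^2=2M(A)^2 .$$
Define $h_n$ by the expansion $\mu/\nu=1+\sum_{n\ge0}h_n\zeta^{-n-1}$. Parseval's identity gives $\sum_nh_n^2\le2M(A)^2$.

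The generating function of the trajectory is
$$\sum_{n\ge0}z_n\zeta^{-n-1}=R(\zeta)\,b,\qquad R(\zeta)=\frac{\mu(\zeta)(\zeta I-A)^{-1}}{\nu(\zeta)} .$$
Since $\mu(A)=0$, the numerator is a matrix polynomial. So all poles of $R$ lie in the open unit disc. By Parseval's identity, the lemma holds with $C_A=\max\{1,\sup_{|\zeta|=1}\|R(\zeta)\|^2\}$. ∎
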